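# Sums of Extreme Functions in Monotonic Analysis over Cones

Claude

*Autonomous unpublished manuscript*

The finite increasing and co-radiant (ICR) functions on the interior of a proper cone of finite dimension at least two form a convex cone. We ask how many extreme elements are needed to write a given function as a sum. We treat regular functions, which include the strictly increasing concave or convex positively homogeneous ones. If the underlying cone has no sharp facet, every regular increasing positively homogeneous function is a sum of at most three extreme functions, and the Lorentz norm needs three. If there is a sharp facet, some such function is not a finite sum at all. For regular ICR functions homogeneous of degree $\delta<1/2$, with $1/\delta$ not an integer, the largest number needed is exactly $\lceil 1/\delta\rceil$. The number is also computed for all ICR Cobb–Douglas functions.

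*Keywords:* Monotonic analysis, ICR functions, IPH functions, Extreme rays, Baire category, Lorentz cone

*2020 Mathematics Subject Classification:* 26B25, 26A48, 46A55, 52A20

## 1. Introduction

A basic way to understand a class of functions is to assemble its members from simple ones. In Monotonic Analysis this is done by means of suprema and infima [13]. Dutta, Martínez-Legaz and Rubinov obtained such representations over cones for *increasing positively homogeneous* (IPH) functions [3] and for *increasing and co-radiant* (ICR) functions [4]. The latter are the increasing functions with $f(\lambda x)\ge\lambda f(x)$ for $0<\lambda\le1$; for their use in economics see [10]. It is noted in [4] that ICR functions form a convex cone as well as a complete lattice, but only generators of the lattice are studied there. The corresponding objects for addition are the *extreme* functions, which cannot be split into two non-proportional ICR functions.

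This paper asks when an ICR function is a finite sum of extreme ones. We call the least number of terms its *length*. We work on the interior of a finite-dimensional proper cone, mainly with *regular* functions (Definition 2.4). The main results are the following.

- In dimension at least two, either all regular IPH functions have length at most three or one of them has infinite length. The second case occurs exactly when the cone has a *sharp facet*, as polyhedral cones do (Theorem 5.3).
- On the positive semidefinite cone of order at least three, regular IPH functions have length two. In dimension at least three, the same holds for real-analytic regular IPH functions on cones whose dual has real-analytic boundary, with a single exception: the Lorentz norm, which has length three (Proposition 5.4 and Theorem 5.5).
- In dimension at least two, a regular ICR function whose elasticity of scale lies in $(1/k,1-1/k]$ has length at most $k$, and the threshold $1/k$ cannot be lowered (Theorem 6.2). ICR Cobb–Douglas functions have length $1$, $2$ or $+\infty$ (Theorem 6.4).

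We know of no earlier results on this question. The closest work concerns extreme points of balls of Lipschitz functions, studied by Roy [12] and characterized by Farmer [6] through chains along which the Lipschitz inequality is almost an equality. Mustăţa [11] constructed extreme semi-Lipschitz functions. Bredies, Chirinos Rodriguez and Naldi [1] decomposed Lipschitz maps on a finite metric space into extreme ones, with a bound that grows with the number of points. For convex functions, Johansen [9] showed that extreme elements become dense on passing from one variable to two.

Our proofs use the idea of tight chains from [6] and the Baire category method familiar from differential inclusions [2]. The main difficulty is to make several functions extreme at once while their sum stays fixed. The resulting decompositions are not explicit.

Section 2 contains definitions and elementary facts. Section 3 gives the local constructions, and Section 4 derives a general decomposition theorem from them. Sections 5 and 6 apply it to IPH and ICR functions, respectively.

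We use the following conventions. A proper cone is closed, convex, pointed and solid. "Homogeneous" means positively homogeneous of degree one unless another degree is given. Gradients are linear functionals, and $c$ denotes a constant that may change. For the theorems of Rademacher and Vitali and the coarea formula we refer to [5].

## 2. Preliminaries: summands and extreme functions

Let $K$ be a proper cone in a Euclidean space $X$ of dimension $N$, with interior $\Omega$ and dual cone $K^*$. The orders induced by $K$ and $K^*$ are both written $\le$. All open cones below are contained in $\Omega$. For $x\in\Omega$ put
$$B_x:=\{m\in K^*: m(x)=1\}.$$

Let $\mathcal H$ be the set of finite IPH functions on $\Omega$, with the topology of locally uniform convergence. The set of *summands* of $f\in\mathcal H$ is
$$S(f):=\{u\in\mathcal H: f-u\in\mathcal H\}.$$
A nonzero $f$ is *extreme* if all its summands are multiples of $f$. The *length* $\rho(f)$ is the least number of extreme functions with sum $f$, and is $+\infty$ if there is no such finite sum. Note that
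$$(u\in S(g),\ x\le y)\implies 0\le u(y)-u(x)\le g(y)-g(x).\tag{1}$$

The same definitions apply to finite ICR functions on the interior of a proper cone $C$. They reduce to the preceding ones by the standard homogenization (see [13])
$$\hat f(x,t):=tf(x/t),\tag{2}$$
which is an additive bijection onto the class $\mathcal H$ of $K=C\times\mathbb R_+$. If an IPH function is a sum of ICR functions, their co-radiance inequalities add up to an equality, so they are all IPH. Thus its length is the same in both classes.

**Proposition 2.1.**

1) *A homogeneous function $f$ belongs to $\mathcal H$ if and only if it is locally Lipschitz and $\nabla f\in K^*$ almost everywhere. In that case $f$ is positive or identically zero, and at each point of differentiability*
$$\nabla f(x)\in K^*,\qquad \langle\nabla f(x),x\rangle=f(x),\qquad |\nabla f(x)|\le \frac{f(x)}{\operatorname{dist}(x,\partial K)}.\tag{3}$$

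2) *For $f\in\mathcal H$ the set $S(f)$ is compact, and $g\mapsto S(g)$ has closed graph.*

**Proof.** If $|y-x|\le\varepsilon\operatorname{dist}(x,\partial K)$ with $0<\varepsilon<1$, then $(1-\varepsilon)x\le y\le(1+\varepsilon)x$. For $f\in\mathcal H$ this gives $|f(y)-f(x)|\le\varepsilon f(x)$, whence the stated properties. The converse follows by mollification, since $\Omega$ is convex. Part 2) follows from (3) and the Arzelà–Ascoli theorem. □

**Lemma 2.2.** *Let $g\in\mathcal H$ be nonzero and let $U$ be a nonempty open convex cone.*

1) *If $u\in S(g)$ and $\nabla u,\nabla g$ are linearly dependent a.e. in $U$, then $u/g$ is constant on $U$.*

2) *If $N\ge2$ and $\nabla g$ lies a.e. on $U$ in a compact subset of $\operatorname{int}K^*$, then $g$ is not extreme.*

**Proof.** 1) If $\nabla u(x)=\lambda\nabla g(x)$, evaluation at $x$ gives $\lambda=u(x)/g(x)$. Hence $\nabla(u/g)=0$ a.e. in $U$.

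2) Take a nonzero smooth homogeneous $\psi$ with small gradient, supported in a small subcone of $U$. Then $(g\pm\psi)/2$ are summands of $g$ not proportional to it. □

**Example 2.3.** For $y\in\Omega$, consider $\min_{m\in B_y}m(x)$ and $\max_{m\in B_y}m(x)$. At a point of differentiability the optimal $m$ is unique, so the gradient spans an extreme ray of $K^*$. By Lemma 2.2 both functions are extreme. In view of (2), so are the elementary ICR functions $c_y$ and $d_y$ of [4].

**Definition 2.4.** A point $x$ is *regular* for $f\in\mathcal H$ if $f$ is strictly differentiable at $x$ and $\nabla f(x)\in\operatorname{int}K^*$. The function $f$ is *regular* if almost every point is regular. An ICR function $f$ is *regular* if $\hat f$ is.

At a regular point $x$ we have $\nabla f(y)\to\nabla f(x)$ as $y\to x$ through points of differentiability. Every $C^1$ member of $\mathcal H$ with gradient in $\operatorname{int}K^*$ is regular. So is every strictly increasing convex or concave member, since such a function is strictly differentiable wherever it is differentiable. By Lemma 2.2, a regular function has length at least two when $N\ge2$.

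The next definition describes the directions in which a summand with a given value can have zero derivative.

**Definition 2.5.** Let $x\in\Omega$, $p\in\operatorname{int}K^*$ and $s\ge0$. We denote by $T(x,p,s)$ the set of $v\in K\setminus\{0\}$ for which there is a functional $m$, called a *witness*, with
$$0\le m\le p,\qquad m(v)=0,\qquad m(x)>s.$$
The linear span of $T(x,p,s)$ is denoted by $E(x,p,s)$.

These sets decrease as $s$ increases, and $T(\lambda x,p,\lambda s)=T(x,\lambda p,\lambda s)=T(x,p,s)$ for $\lambda>0$. Replacing $m$ by $(1-\varepsilon)m$, we may always assume $p-m\in\operatorname{int}K^*$. Hence the conditions $v\in T(x,p,s)$ and $E(x,p,s)=X$ persist under small changes of $(x,p,s)$.

## 3. Lockable segments

In this section and the next we assume $N\ge3$ and $k\ge2$. For nonzero $g\in\mathcal H$ put
$$\Delta_g(a,b):=\max_{u\in S(g)}\left|\frac{u(a)}{g(a)}-\frac{u(b)}{g(b)}\right|.$$
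This is a pseudometric which depends only on the rays through $a$ and $b$. By (3), on each compact convex subset of $\Omega$,
$$\Delta_g(a,b)\le c|a-b|,\quad\text{with $c$ independent of $g$.}\tag{4}$$

Fix $p\in\operatorname{int}K^*$. Let $A(p)$ be the set of tuples $Q=(q_1,\dots,q_k)$ of elements of $\operatorname{int}K^*$ with sum $p$. A *modification* of $Q$ in an open cone $V$ is a tuple $G\in\mathcal H^k$ with sum $p$ that coincides with $Q$ outside $V$. Its *size* is $\sup_x|G(x)-Q(x)|/|x|$. By Proposition 2.1, finitely many modifications in disjoint cones can be performed simultaneously.

**Definition 3.1.** A segment $[a,b]\subset\Omega$ is *lockable* for $Q$ if, for every open convex cone $V\supset[a,b]$ and every $\varepsilon>0$, there is a modification $G$ of $Q$ in $V$, of size at most $\varepsilon$, such that
$$(g\in\mathcal H,\ g=G_1\text{ on }V)\implies\Delta_g(a,b)\le\varepsilon.$$

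This property also depends only on the rays through $a$ and $b$.

**Lemma 3.2.** *Let $U$ be an open convex cone and let $W\subset X$ satisfy $\operatorname{span}W\supset\ker q_1$. If all segments in $U$ parallel to a vector of $W$ are lockable for $Q$, then all segments in $U$ are.*

**Proof.** Let $[a,b]\subset U\cap V$. We may assume $q_1(a)=q_1(b)=1$. Join $a$ to $b$ in $U\cap V$ by a polygonal path with edges parallel to vectors of $W$. Project it radially onto $\{q_1=1\}$ and extract a simple path. All subsegments of its edges are lockable. Shorten the edges slightly to make them pairwise disjoint, and lock them in disjoint subcones of $V$. The triangle inequality, with (4) applied to the gaps, gives the result. □

The basic construction makes a summand constant along a staircase. Given $\lambda_2,\dots,\lambda_k>0$ with sum $1$, put
$$M(Q):=\{m\in K^*: q_j-\lambda_j(m-q_1)\in K^*\text{ for }j=2,\dots,k\}.$$
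This set is compact and convex, contains $0$, and has $q_1$ in its interior.

**Lemma 3.3.** *Let $v,v'\in K\setminus\{0\}$ and $m,m'\in M(Q)$ satisfy $m(v)=m'(v')=0$. Suppose that $m>q_1$ and $m'>q_1$ on an open convex cone $U$. Then every segment in $U$ parallel to*
$$w:=\frac{v}{q_1(v)}-\frac{v'}{q_1(v')}\tag{5}$$
*is lockable for $Q$.*

**Proof.** Write $q=q_1$. Normalize so that $q(v)=q(v')=q(a)=q(b)=1$ and $b-a=Lw$ with $L>0$. We may assume $V\subset U$. For a large integer $n$ put $r=L/n$ and
$$z_i:=a+irw\quad(0\le i\le n),\qquad y_i:=z_i+rv=z_{i+1}+rv'\quad(0\le i<n).$$
These points lie in a fixed compact subset of $V$. Define
$$P_i(x):=\max\{\ell(x):\ell\in M(Q),\ \ell(y_i)\le1\},\qquad G_1:=\min\{q,P_0,\dots,P_{n-1}\},$$
and $G_j:=q_j-\lambda_j(G_1-q)$ for $j\ge2$. Since $\nabla G_1\in M(Q)$ a.e., all $G_j$ belong to $\mathcal H$. Their sum is $p$.

For small $r$, the set $M(Q)$ contains a ball of fixed radius $\eta$ about $q/(1+r)$. As $q(y_i)=1+r$, it follows that
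$$P_i(x)\ge\frac{q(x)}{1+r}+\eta\operatorname{dist}(x,\mathbb Ry_i).$$
Thus $q/(1+r)\le G_1\le q$. On $\Omega\setminus V$ the ratio $\operatorname{dist}(x,\mathbb Ry_i)/|x|$ is bounded away from zero, so $G_1=q$ there for small $r$. Hence $G$ is a modification in $V$ of size $O(r)$.

We claim that $P_i(z_l)\ge1$ for all $i,l$. If $l\le i$, then
$$z_l=y_i-(i-l+1)rv+(i-l)rv',$$
so $m(z_l)\ge m(y_i)>1$, and we take $\ell=m/m(y_i)\in M(Q)$. If $l>i$, then
$$z_l=y_i+(l-i-1)rv-(l-i)rv',$$
and we take $\ell=m'/m'(y_i)$.

Consequently $G_1(z_l)=1$ for all $l$, and $1=G_1(z_i)\le G_1(y_i)\le P_i(y_i)\le1$. If $g=G_1$ on $V$ and $u\in S(g)$, then (1) gives $u(z_i)=u(y_i)=u(z_{i+1})$ for every $i$. Therefore $\Delta_g(a,b)=0$. □

For $k=2$ we have $M(Q)=\{m:0\le m\le p\}$, so every witness can be used in Lemma 3.3. For $k>2$ the set $M(Q)$ may be much smaller. The next proposition overcomes this by changing $Q$ inside nested thin tubes.

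**Proposition 3.4.** *Let $Q\in A(p)$ and $E(x,p,q_1(x))=X$. Then all segments in some open convex cone containing $x$ are lockable for $Q$.*

**Proof.** Call a tuple in $A(p)$ *flexible* if there are a neighbourhood $\mathcal U$ of it in $A(p)$ and an open convex cone $U\ni x$ such that all segments in $U$ are lockable for all $R=(r_1,\dots,r_k)\in\mathcal U$. We show that $Q$ is flexible.

*Step 1.* For $j\ge2$ put $\lambda_j:=q_j(x)/(p-q_1)(x)$, and let
$$Q^0:=\big(q_1,\lambda_2(p-q_1),\dots,\lambda_k(p-q_1)\big).$$
Then $Q^0(x)=Q(x)$. Choose a basis $v_1,\dots,v_N$ in $T(x,p,q_1(x))$, with witnesses $m_i$ such that $p-m_i\in\operatorname{int}K^*$. At $R=Q^0$ we have $r_j-\lambda_j(m_i-r_1)=\lambda_j(p-m_i)$. So for $R$ near $Q^0$ we have $m_i\in M(R)$, and $m_i>r_1$ on a fixed open convex cone containing $x$. The vectors $v_i/r_1(v_i)-v_1/r_1(v_1)$ span $\ker r_1$. By Lemmas 3.3 and 3.2, $Q^0$ is flexible.

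*Step 2.* Suppose that $Q'$ is flexible, with associated sets $\mathcal U'$ and $U'$, and that $Q''\in A(p)$ agrees with $Q'$ on a two-dimensional subspace $\operatorname{span}\{x,w\}$. We show that $Q''$ is flexible.

For $(y,w',R)$ near $(x,w,Q'')$, let $\pi$ be the orthogonal projection onto $\Pi:=\operatorname{span}\{y,w'\}$, and put
$$R':=Q'+(R-Q')\circ\pi.$$
Then $R'=R$ on $\Pi$, and $R'\in\mathcal U'$ by continuity. Let $U\subset U'$ be the cone generated by a small open ball of such points $y$. Any segment $I\subset U$ parallel to $w'$ lies in one of these planes $\Pi$.

Let $V\supset I$ be an open convex cone. Choose a smooth $\chi_0:\Omega\to[0,1]$, homogeneous of degree zero, equal to $1$ near $I$ and supported on a compact set of rays of $V$. Choose a smooth $\zeta$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,+\infty]$. For large $L$ set
$$t(z):=\frac{\operatorname{dist}(z,\Pi)}{|z|},\qquad \chi:=\chi_0\,\zeta\!\left(\frac{-\log t}{L}\right),\qquad G:=R+\chi\,(R'-R).$$
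We have $|(R'-R)(z)|\le c\,t(z)|z|$ and $|\nabla t(z)|\le2/|z|$, and $t\le e^{-L}$ on the support of $\chi$. Hence, uniformly,
$$\nabla G_j=(1-\chi)r_j+\chi r_j'+O(1/L).$$
So for large $L$, $G$ is a modification of $R$ in $V$ of size $O(e^{-L})$. It equals $R'$ on an open convex cone $V'$ with $I\subset V'\subset V$. Since $I$ is lockable for $R'$, a further modification in $V'$ shows that $I$ is lockable for $R$. The vectors $w'$ span $X$, so $Q''$ is flexible by Lemma 3.2.

*Step 3.* The set $\{R\in A(p):R(x)=Q(x)\}$ is convex and relatively open. Its direction space is spanned by the tuples having one entry $\xi$, one entry $-\xi$ and all others zero, where $\xi(x)=0$. Thus $Q^0$ can be joined to $Q$ within this set by finitely many steps in such directions. Since $N\ge3$, each $\ker\xi$ contains a two-dimensional subspace through $x$. Steps 1 and 2 now show that $Q$ is flexible. □

## 4. The Baire category approach

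For $v,v'\in X$ and locally Lipschitz $u,g$, put
$$J(u,g):=\partial_vu\,\partial_{v'}g-\partial_{v'}u\,\partial_vg=\partial_v(u\,\partial_{v'}g)-\partial_{v'}(u\,\partial_vg),$$
where the second equality holds in the sense of distributions. This identity and (3) give the well-known weak continuity of Jacobians: for each ball $D$ with closure in $\Omega$, the integral $\int_DJ(u,g)$ is continuous on $S(f)\times S(f)$.

We also use Fort's theorem [7]: an upper semicontinuous map from a complete metric space to the nonempty compact subsets of a metric space is lower semicontinuous at each point of a residual set.

**Proposition 4.1.** *Let $f=f_1+\dots+f_k$ with all $f_j\in\mathcal H$ regular. Let $\omega$ be continuous and homogeneous, with $0\le\omega<\min_jf_j$. Then there are $g_1,\dots,g_k\in\mathcal H$ with sum $f$ and $|g_j-f_j|\le\omega$ that have the following property.*

*Let $x$ be a regular point of $f$ with $\omega(x)>0$, and put $E:=E(x,\nabla f(x),g_j(x))$. If $k=2$ or $E=X$, then for every $u\in S(g_j)$ the restrictions of $\nabla u$ and $\nabla g_j$ to $E$ are linearly dependent a.e. near $x$.*

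**Proof.** The tuples in $\mathcal H^k$ with sum $f$ and $|g_j-f_j|\le\omega$ form a nonempty compact metrizable convex set $\mathcal X$. By Proposition 2.1 and Fort's theorem, there is $g\in\mathcal X$ at which all the maps $h\mapsto S(h_j)$ are lower semicontinuous. We check the property for this $g$, taking $j=1$ by symmetry.

Fix $x$ as in the statement and independent vectors $v,v'\in T(x,\nabla f(x),g_1(x))$. It suffices to prove that $J(u,g_1)=0$ a.e. near $x$. For $h\in\mathcal X$ near $g$ and regular points $a$ in a small neighbourhood of $x$,
$$v,v'\in T(a,\nabla f(a),h_1(a)),\qquad\text{and}\qquad E(a,\nabla f(a),h_1(a))=X\ \text{ if }k>2.\tag{6}$$
Let $D$ be any open ball whose closure lies in this neighbourhood and in $\{\omega>0\}$. Define
$$\Phi(h):=\max_{u\in S(h_1)}\left|\int_DJ(u,h_1)\right|.$$
By the choice of $g$, the function $\Phi$ is lower semicontinuous at $g$. We shall find points of $\mathcal X$ arbitrarily near $g$ where $\Phi$ is arbitrarily small. Then $\Phi(g)=0$, and since $D$ is arbitrary the proof will be complete.

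*Step 1: linearization.* Fix small $\sigma,\varepsilon>0$ and put $h_j:=(1-\sigma)g_j+\sigma f_j$. Then
$$|h_j-f_j|\le(1-\sigma)\omega,\qquad \nabla h_j\ge\sigma\nabla f_j\ \text{ a.e.}\tag{7}$$
Fix $e\in\operatorname{int}K^*$, and let $D'$ be the radial projection of $D$ onto $\Sigma:=\Omega\cap\{e=1\}$. Almost every $a\in D'$ is regular for all $f_j$ and is a point of differentiability of all $h_j$. For such $a$ put
$$p:=(1-\tau)\nabla f(a),\qquad q_j:=\nabla h_j(a)\quad(j<k),\qquad q_k:=p-\sum_{j<k}q_j.$$
Choose $\tau>0$ so small that $Q\in A(p)$ and (6) holds with $p$ in place of $\nabla f(a)$. On a conic neighbourhood of $a$ we have $\nabla f\ge p$ a.e., and all segments parallel to the vector (5) are lockable for $Q$. The latter follows from Lemma 3.3 if $k=2$ and from Proposition 3.4 if $k>2$.

The tuple $H:=(q_1,\dots,q_{k-1},q_k+f-p)$ has sum $f$, and $|H-h|=o(r)$ on the ball of $\Sigma$ with centre $a$ and radius $r$. Let $\chi$ be a cutoff, homogeneous of degree zero, that vanishes outside the cone over this ball and equals $1$ on the concentric ball of radius $(1-\varepsilon)r$. We may take $|\nabla\chi|\le c/(\varepsilon r)$ on $\Sigma$. The components of $h+\chi(H-h)$ have gradients
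$$(1-\chi)\nabla h_j+\chi\nabla H_j+o(1)\qquad(r\to0).$$
By (7) and the regularity of $a$, these lie in $K^*$ for small $r$.

By Vitali's theorem, finitely many disjoint such balls in $D'$, with arbitrarily small radii, cover $D'$ up to measure $\varepsilon$. Making the change in each of them gives $h'\in\mathcal X$, as near to $h$ as we wish, with $|h_j'-f_j|\le(1-\sigma/2)\omega$. The open cones $U_i$ over the inner balls are disjoint. On each of them $h'$ equals the corresponding $H$, and $D\setminus\bigcup U_i$ has measure at most $c\varepsilon$.

*Step 2: locking.* Consider one $U_i$, with its tuple $Q$ and vector $w$. Among the segments of $U_i\cap\{q_1=1\}$ parallel to $w$, choose a dense sequence lying on distinct lines. Lock the first $n$ of them in disjoint subcones of $U_i$, with tolerance $1/n$, and add the differences $G-Q$ to $h'$. Doing this for every $i$ gives tuples $h^n\to h'$. They belong to $\mathcal X$ for large $n$, because $\nabla f\ge p$ on $U_i$.

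Let $u_n\in S(h_1^n)$ attain $\Phi(h^n)$. Any subsequential limit $u$ belongs to $S(h_1')$ and takes equal values at the two ends of each chosen segment. By density and homogeneity, $\partial_wu=0$ on $U_i$. As $h_1'=q_1$ there, this says that $J(u,h_1')=0$ a.e. on $U_i$. Weak continuity and (3) now give
$$\limsup_n\Phi(h^n)\le c\varepsilon,$$
where $c$ is independent of $\sigma$, $\varepsilon$ and the chosen balls. This is what we needed. □

**Theorem 4.2.** *Let $N\ge3$, $k\ge2$, and let $f\in\mathcal H$ be regular. If*
$$E\big(x,\nabla f(x),f(x)/k\big)=X\quad\text{for almost every }x\in\Omega,\tag{8}$$
*then $f$ is a sum of $k$ extreme functions.*

**Proof.** For each regular $x$ satisfying the equality in (8), choose an open cone $U_x\ni x$ and $\varepsilon_x\in(0,1/k)$ such that $E(y,\nabla f(y),(1/k+\varepsilon_x)f(y))=X$ at all regular $y\in U_x$. The function
$$\omega(y):=\tfrac12f(y)\sup_x\min\{\varepsilon_x,\operatorname{dist}(y/|y|,X\setminus U_x)\}$$
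is continuous, homogeneous and positive a.e. Wherever it is positive, there is $x$ with $y\in U_x$ and $\omega(y)<\varepsilon_xf(y)$.

Apply Proposition 4.1 with $f_j=f/k$. Then $E(y,\nabla f(y),g_j(y))=X$ a.e., so the gradient of each summand of $g_j$ is a.e. proportional to $\nabla g_j$. By Lemma 2.2, every $g_j$ is extreme. □

## 5. IPH functions

A *facet* of $K$ is a set $F=K\cap\ker\varphi$ of dimension $N-1$, where $\varphi\in K^*\setminus\{0\}$.

**Definition 5.1.** The facet $F$ is *sharp* if every functional that is sufficiently close to $\varphi$ and nonnegative on $F$ belongs to $K^*$.

All facets of a polyhedral cone are sharp, and so is the facet $C\times\{0\}$ of $C\times\mathbb R_+$. Strictly convex cones with $N\ge3$ and positive semidefinite cones of order at least two have no facets.

**Lemma 5.2.** *If $N\ge2$ and $K$ has no sharp facet, then $E(x,p,s)=X$ whenever $s<p(x)/2$.*

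**Proof.** Normalize so that $p(x)=1$, and suppose that $\varphi\ne0$ vanishes on $E(x,p,s)$. Put $F:=K\cap\ker\varphi$ and
$$\hat B:=\{m:m(x)=1,\ m\ge0\text{ on }F\},\qquad Z:=B_x\cap(2p-B_x),\qquad\hat Z:=\hat B\cap(2p-\hat B).$$
Clearly $Z\subset\hat Z$. A ray from $p$ in the hyperplane $\{m(x)=1\}$ leaves $Z$ at a point $q$ such that $q$ or $2p-q$ lies in $\partial K^*$. In the first case $q(v)=0$ for some $v\in K\setminus\{0\}$. Then $q/2$ is a witness for $v$, so $v\in F$. As $p(v)>0$, the ray also leaves $\hat Z$ at $q$. The second case is symmetric. Therefore $\hat Z=Z$.

If some $\xi\neq0$ vanished on $F$ and at $x$, the bounded set $\hat Z$ would contain $p+\mathbb R\xi$. Hence $\dim F=N-1$ and $\varphi(x)\ne0$, and we may take $\varphi(x)=1$.

On $F$ we have $2p-\varphi=2p$, so $2p-m\ge0$ on $F$ for all $m$ near $\varphi$. Thus every $m\in\hat B$ near $\varphi$, including $\varphi$ itself, lies in $\hat Z\subset K^*$. After rescaling, this says that $F$ is a sharp facet, a contradiction. □

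**Theorem 5.3.** *For a proper cone $K$ of dimension $N\ge2$, the following statements are equivalent:*

(*i*) *$K$ has no sharp facet.*

(*ii*) *Every regular $f\in\mathcal H$ is a sum of at most three extreme functions.*

(*iii*) *Every regular, concave, real-analytic $f\in\mathcal H$ is a finite sum of extreme functions.*

**Proof.** $(i)\Rightarrow(ii)$. Two-dimensional cones are polyhedral, so $N\ge3$. Apply Lemma 5.2 and Theorem 4.2 with $k=3$.

$(ii)\Rightarrow(iii)$ is clear.

$(iii)\Rightarrow(i)$. Let $F=K\cap\ker\varphi$ be a sharp facet. Choose $e\in\operatorname{int}K^*$ with $e\ge3\varphi$, and put $f:=\varphi\log(e/\varphi)$. This function is concave and real-analytic. On $\Sigma:=\Omega\cap\{\varphi=1\}$,
$$\nabla f(x)=(\log e(x)-1)\varphi+\frac{e}{e(x)}\in\operatorname{int}K^*,$$
so $f$ is regular. It is unbounded on $\Sigma$, because $\Sigma+F\subset\Sigma$. We show that each extreme $g\in S(f)$ is bounded on $\Sigma$, which gives $\rho(f)=+\infty$.

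Let $x\in\Sigma$ be a point of differentiability of $g$, and let $m=\nabla g(x)$. On $F$ we have $0\le m\le e/e(x)$. Since $F$ spans $\ker\varphi$, it follows that $|m(z)|\le c|z|/e(x)$ for $z\in\ker\varphi$. For any $z\in X$,
$$(m-g(x)\varphi)(z)=m\big(z-\varphi(z)x\big).$$
As $1+|x|\le c\,e(x)$ on $\Sigma$, we obtain $|\nabla g(x)-g(x)\varphi|\le c$ there.

Write $t:=g/\varphi$. By sharpness there is $t_0$ such that $\nabla g+s\varphi\in K^*$ whenever $t\ge t_0$ and $|s|\le1$. Suppose that $t$ is unbounded. Increasing $t_0$, we may assume that its range contains $[t_0,+\infty)$. Take a nonzero $\beta\in C_c^\infty(t_0,+\infty)$ with $|\beta'|\le1/2$ and $|\beta(t)-t\beta'(t)|\le1/2$. Then
$$\nabla\big(g\pm\varphi\,\beta(t)\big)=(1\pm\beta'(t))\nabla g\pm(\beta(t)-t\beta'(t))\varphi\in K^*.$$
Thus $(g\pm\varphi\beta(t))/2$ are summands of $g$ not proportional to it, and $g$ is not extreme. □

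**Proposition 5.4.** *On the cone of real positive semidefinite matrices of order $n\ge3$, every regular IPH function has length two.*

**Proof.** We check that $E(x,p,p(x)/2)=X$ for all $x$ and $p$. After a congruence, $p$ is the identity matrix $I$ under the trace pairing. For a unit vector $\xi$ with $\xi^Tx\xi<\frac12\operatorname{tr}x$, the matrix $I-\xi\xi^T$ is a witness for $\xi\xi^T$. These vectors form an open subset of the sphere, which is nonempty because the least eigenvalue of $x$ is at most $\frac13\operatorname{tr}x$. A quadratic form vanishing on this set is zero, so the matrices $\xi\xi^T$ span $X$. Theorem 4.2 applies with $k=2$. □

We next show that three cannot be replaced by two in Theorem 5.3. The *Lorentz cone* is $\{(x_0,x')\in\mathbb R\times\mathbb R^{N-1}:x_0\ge|x'|\}$, and the *Lorentz norm* is $\nu(x):=(x_0^2-|x'|^2)^{1/2}$. We use a theorem of Jerónimo-Castro and McAllister [8]: a proper cone all of whose bounded hyperplane sections are centrally symmetric is a cone over an ellipsoid.

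**Theorem 5.5.** *Let $N\ge3$, let $\partial K^*\setminus\{0\}$ be a real-analytic hypersurface, and let $f\in\mathcal H$ be regular and real-analytic. If, in suitable linear coordinates, $K$ is the Lorentz cone and $f$ is a multiple of $\nu$, then $\rho(f)=3$. In all other cases $\rho(f)=2$.*

**Proof.** Put $p_x:=\nabla f(x)/f(x)\in B_x$. Suppose that $B_x$ is not symmetric about $p_x$. Then the relative boundary points $q$ of $B_x$ with $2p_x-q\in\operatorname{int}K^*$ form a nonempty relatively open set. For such $q$ and small $\varepsilon>0$, the inner unit normal to $K^*$ at $q$ belongs to $T(x,p_x,1/2)$, with witness $(1/2+\varepsilon)q$. By analyticity and connectedness, a functional vanishing on these normals vanishes on all normals to $K^*$, that is, on $\partial K$. It is therefore zero, and $E(x,p_x,1/2)=X$.

By Theorem 4.2, $\rho(f)=2$ unless $B_x$ is symmetric about $p_x$ for all $x$ in a set of positive measure. Assume the latter. Fix $y\in\Omega$ and parametrize $B_x$ by $m\mapsto m/m(x)$, $m\in B_y$. The symmetry is equivalent to
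$$\int_{B_y}P\!\left(\frac{m}{m(x)}-p_x\right)m(x)^{-N}\,dm=0\quad\text{for all odd polynomials }P.$$
These integrals are real-analytic in $x$, so they vanish on all of $\Omega$. By [8], $K^*$ and hence $K$ are linearly isomorphic to the Lorentz cone. For that cone the centre of $B_x$ is $\nabla\nu(x)/\nu(x)$: this is clear at $x=(1,0)$, and follows elsewhere by Lorentz transformations and dilations. Thus $\nabla\log f=\nabla\log\nu$, and $f$ is a multiple of $\nu$.

It remains to treat $f=\nu$. Theorem 5.3 gives $\rho(\nu)\le3$. Suppose that $\nu=g+h$ with $g,h$ extreme. Since $\nu/2$ is not extreme, we may assume that $g(x)>\nu(x)/2$ at some $x$, with $\nu(x)=1$. Consider the compact set
$$Y:=\{m:0\le m\le p_x,\ m(x)=g(x)\}.$$
For $m\in Y$ we have $2p_x-m/g(x)\in\operatorname{int}K^*$. The symmetry of $B_x$ then gives $m\in\operatorname{int}K^*$. All cluster points of $\nabla g(z)$ as $z\to x$ lie in $Y$, so Lemma 2.2 shows that $g$ is not extreme. Hence $\rho(\nu)=3$. □

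**Example 5.6.** On positive definite matrices of order $n$, the function $(\det x)^{1/n}$ has length three for $n=2$ and length two for all $n\ge3$. The trace has length two for all $n\ge2$, although $n$ terms are needed if the extreme summands are required to be linear.

## 6. ICR functions

Let $C\subset\mathbb R^n$ be a proper cone. ICR functions in this section are finite and defined on $\operatorname{int}C$. Since $C\times\mathbb R_+$ has a sharp facet, Theorem 5.3 always provides a regular ICR function of infinite length. Its proof gives the example $\log(3+e(x))$, with $e\in\operatorname{int}C^*$. We obtain finite bounds in terms of the *elasticity of scale*
$$\epsilon_f(x):=\frac{\langle\nabla f(x),x\rangle}{f(x)}\in[0,1].$$
It enters through the formula
$$\nabla\hat f(x,1)=\big(\nabla f(x),(1-\epsilon_f(x))f(x)\big).\tag{9}$$

**Lemma 6.1.** *Let $n\ge2$, let $g$ be a nonconstant ICR function, and let $u$ be a summand of $g$. If $\nabla u$ and $\nabla g$ are linearly dependent a.e., then $u=\Gamma\circ g$ for a $1$-Lipschitz function $\Gamma$.*

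**Proof.** The function $g$ has the same infimum and supremum on every ray of $\operatorname{int}C$. For $t$ strictly between them, the Minkowski gauge $\mu_t$ of $\{g\le t\}$ is a finite positive IPH function. So $\pi_t(x):=x/\mu_t(x)$ is a locally Lipschitz map into $\{g=t\}$.

Let $Z$ be the complement of the set where $u$ and $g$ are differentiable and $\nabla u$ is a multiple of $\nabla g\ne0$. Then $\int_Z|\nabla g|=0$. By the coarea formula, for almost every $t$ the set $Z\cap\{g=t\}$ has zero $(n-1)$-dimensional measure, so $\pi_t(x)\notin Z$ for almost every $x$. For such $t$, the chain rule shows that $u\circ\pi_t$ is constant.

Since $x$ and $\pi_t(x)$ are comparable, (1) gives
$$|u(x)-u(y)|\le|g(x)-t|+|g(y)-t|.$$
Letting $t\to g(x)$, we get $|u(x)-u(y)|\le|g(x)-g(y)|$. □

**Theorem 6.2.** *Let $n\ge2$ and $k\ge2$.*

(*1*) *Let $f$ be a regular ICR function with $\epsilon_f>1/k$ a.e. If $\epsilon_f\le1-1/k$ a.e., or if $C$ has no sharp facet, then $\rho(f)\le k$.*

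(*2*) *For every $\delta\in(0,1/k)$ there is a regular ICR function $f$, homogeneous of degree $\delta$, with $\rho(f)>k$.*

**Proof.** (*1*) We check (8) for $\hat f$ at almost every $(x,1)$, using (9). The functional $(\nabla f(x),0)$ is a witness for $(0,1)$. Put
$$s:=\max\{0,\ \epsilon_f(x)-1+1/k\}\,f(x).$$
If $v\in T(x,\nabla f(x),s)$ in the cone $C$, with witness $m$, then $(m,(1-\epsilon_f(x))f(x))$ is a witness for $(v,0)$. It remains to see that these $v$ span $\mathbb R^n$. If $\epsilon_f(x)\le1-1/k$, then $s=0$ and all nonzero $v\in\partial C$ qualify. If $C$ has no sharp facet, Lemma 5.2 applies, because $\epsilon_f(x)<1$ implies $s<\epsilon_f(x)f(x)/2$.

(*2*) Fix $y\in\operatorname{int}C$ and $e\in\operatorname{int}C^*$. For $0\le\eta\le1$ put
$$F(x):=\max\{m(x):m\in C^*,\ m(y)=1\},\qquad f_\eta:=(F+\eta e)^\delta,\qquad\Sigma_\eta:=\{f_\eta=1\}.$$
Each $f_\eta$ is ICR, and it is regular when $\eta>0$.

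We first show that the oscillation on $\Sigma_\eta$ of the summands of $f_\eta$ tends to zero, uniformly, as $\eta\to0$. Let $\eta_i\to0$ and let $g_i$ be a summand of $f_{\eta_i}$. As $F(x)$ is comparable to $|x|$ on $C$, we have $g_i(x)\le c|x|^\delta$ and $|\nabla g_i(x)|\le c|x|^{\delta-1}$. So a subsequence converges to a summand $g$ of $f_0$, uniformly on bounded subsets of $\operatorname{int}C$. By Example 2.3, $\nabla f_0$ spans an extreme ray of $C^*$ a.e., and hence $\nabla g$ is a.e. proportional to it. Lemma 6.1 gives $g=\Gamma\circ f_0$. The sets $\Sigma_{\eta_i}$ are uniformly bounded, and $f_0\to1$ uniformly on them. The assertion follows.

Next, every extreme summand $g$ of $f_\eta$ satisfies
$$\gamma:=\inf_{\Sigma_\eta}g\le\delta.\tag{10}$$
Suppose that $\gamma>\delta$. On $\{g<\gamma\}$ we have $f_\eta<1$, so $\langle\nabla g(x),x\rangle\le\delta f_\eta(x)<\delta$ a.e. there. Choose a nonzero $\beta\in C_c^\infty(\delta,\gamma)$ so small that $|\beta'|\le1$ and $(1\pm\beta'(t))\delta\le t\pm\beta(t)$ on its support. By (9) and Proposition 2.1, both $g\pm\beta\circ g$ are ICR. Since $g$ takes all values in $(0,\gamma)$, they are not proportional to $g$. This proves (10).

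Now choose $\eta>0$ so that all the oscillations are less than $1/k-\delta$. By (10), every extreme summand of $f_\eta$ is less than $1/k$ on $\Sigma_\eta$. Hence $\rho(f_\eta)>k$. □

**Corollary 6.3.** *Let $n\ge2$, $0<\delta<1/2$ and $1/\delta\notin\mathbb N$. The greatest length of a regular ICR function homogeneous of degree $\delta$ is $\lceil1/\delta\rceil$.*

**Proof.** Apply (*1*) with $k=\lceil1/\delta\rceil$ and (*2*) with $k=\lceil1/\delta\rceil-1$. □

Particular functions of small degree can be much shorter. In the next proof, two summands suffice because each is small in a different part of the cone.

**Theorem 6.4.** *Let $f(x)=x_1^{a_1}\cdots x_n^{a_n}$ on $\mathbb R^n_{++}$, where $n\ge1$, $a_i\ge0$ and $a_0:=1-\sum_{i\ge1}a_i\ge0$. Let $r$ be the number of positive terms among $a_0,\dots,a_n$. Then*
$$\rho(f)=\begin{cases}1,&r=1,\\+\infty,&r=2,\\2,&r\ge3.\end{cases}$$

**Proof.** We have $\hat f=x_0^{a_0}\cdots x_n^{a_n}$. By (1), its summands do not depend on variables with exponent zero. We discard these variables and permute the others, so that $r=n+1$ and $a_0$ is the largest exponent. The case $r=1$ is trivial.

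Let $r=2$, so that $f(t)=t^a$ with $0<a<1$. We claim that an extreme ICR function $g$ of one variable has $\epsilon_g\in\{0,1\}$ a.e. Otherwise put
$$w(t):=\int_0^t\chi(s)\min\{\epsilon_g(s),1-\epsilon_g(s)\}\,\frac{ds}{s},$$
where $\chi\le1/2$ is a small positive multiple of the indicator of a compact interval, chosen so that $w$ is nonconstant and $w\le1/2$. Both functions $(1\pm w)g$ have elasticity in $[0,1]$, so $g$ is not extreme.

If $f$ were a finite sum of extreme functions, some partial sum $G$ would therefore satisfy $tG'=G=tf'=af$ on a set of positive measure. Almost everywhere on that set $G'=af'$. This gives $af=a^2f$, which is impossible.

Let $r\ge3$. For $i\ge1$ we have $a_0+a_i<1$ and $a_i<1/2$. So there is $b$ with
$$\max\{a_0,1/2\}<b<1-\max_{i\ge1}a_i.$$
Choose a smooth $\Theta:\mathbb R\to[1-b,b]$, equal to $1-b$ on $(-\infty,-L]$ and to $b$ on $[L,+\infty)$ for some $L$, with $|\Theta'|<(1-b)\min\{a_1,a_2\}$. Then
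$$f_1:=\Theta(\log(x_1/x_2))\,\hat f,\qquad f_2:=\hat f-f_1$$
have positive partial derivatives and are regular. Apply Proposition 4.1 with $k=2$ and $\omega=\varepsilon\hat f$, for small $\varepsilon>0$.

The coordinate vector $e_i$ belongs to $T(x,\nabla\hat f(x),s)$ exactly when $s<(1-a_i)\hat f(x)$. Hence $E(x,\nabla\hat f(x),g_1(x))$ contains $e_1,\dots,e_n$ everywhere, and it is the whole space on $W:=\{\log(x_1/x_2)<-L\}$.

Let $u\in S(g_1)$, and restrict all functions to $x_0=1$. Lemma 6.1 gives $u=\Gamma\circ g_1$, and Lemma 2.2 gives $u=\lambda g_1$ on $W$ for a constant $\lambda$. Since $g_1$ is comparable to $f$, it takes every positive value on $W$. Thus $\Gamma(t)=\lambda t$, and $g_1$ is extreme. The same argument with $\{\log(x_1/x_2)>L\}$ applies to $g_2$. □

**Remark 6.5.** Regularity cannot simply be omitted from Theorem 5.3. The product of two three-dimensional Lorentz cones has no facet. Let $\varphi_1,\varphi_2$ span extreme rays of the duals of the two factors. The summands of $\sqrt{\varphi_1\varphi_2}$ have gradients in the cone generated by $\varphi_1,\varphi_2$, so they are IPH functions of these two variables. The case $r=2$ above shows that $\sqrt{\varphi_1\varphi_2}$ has infinite length.

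**Remark 6.6.** When $1/\delta\ge3$ is an integer, Theorem 6.2 shows that the greatest length in Corollary 6.3 is $1/\delta$ or $1/\delta+1$. We have not determined which.
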